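# A short proof of Nesterov's Hessian bound and its applications in Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of Nesterov's bound on the second derivative of $F(X)=\sum_i f(\lambda^{(i)}(X))$, where $f$ is a power series whose coefficients of degree at least two are nonnegative. The bound is obtained by integrating one elementary fact: the trace of a contraction does not exceed its rank. No entrywise formula for the Hessian is needed, and no trace inequality is quoted. The same argument bounds all higher derivatives. For completeness, we recover the complexity estimates $O(\frac1\epsilon)$ for minimizing the maximal eigenvalue with *absolute* accuracy $\epsilon$, and $\frac4\delta\sqrt{(1+\delta)r\ln r}$ for minimizing the spectral radius with *relative* accuracy $\delta$, where $r$ is the maximal rank.

**Keywords:** convex optimization, smoothing technique, functions of eigenvalues, trace inequalities, layer cake representation.

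## 1 Introduction

**Motivation.** Nesterov [7] showed that the maximal eigenvalue and the spectral radius of a symmetric matrix can be minimized efficiently by smoothing. His analysis rests on one estimate, Theorem 1 of [7], for the Hessian of a symmetric function of eigenvalues. Its proof has two stages.

In the first stage, the Hessian of $\operatorname{Tr}X^k$ is written entry by entry in an eigenbasis of $X$. Its terms are grouped in pairs, and each pair is bounded by a scalar rearrangement inequality. This brings the two copies of the direction $H$ together, in the expression $\operatorname{Tr}(|X|^{k-2}H^2)$. The second stage is an appeal to von Neumann's trace inequality [5]. Juditsky and Nemirovski [3, Proposition 3.1] have another version of the first stage, based on divided differences and valid also for non-analytic functions. To reach Nesterov's bound, it must be followed by the same second stage. A recent related bound on $\operatorname{Tr}f(A+B)$, for $f$ with convex second derivative, is given in [4].

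We observe that the first stage can be omitted altogether. The inequality used in the second stage has a proof of a few lines which works equally well for any number of factors, and the resulting bound does not depend on their order. So there is no need to bring the copies of $H$ together.

The tools are classical. The inequality for several factors (Lemma 1) is due to Fan [2]. Our proof of it is the layer cake argument used by Carlen and Lieb [1, proof of Theorem 3.2] for positive semidefinite matrices, with signs added to the layers. Their paper is the closest to ours in method. It also notes a rearrangement inequality for even powers, whose second-order term is the case $f(\tau)=\tau^{2p}$ of Theorem 1. As far as we know, the idea of expanding a matrix power into products and estimating each of them goes back, in questions of smoothness, to Tomczak-Jaegermann [9]. Our contribution is only the resulting proof of Nesterov's theorem, which we have not seen elsewhere.

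**Contents.** Section 2 contains the whole proof (Lemma 1 and Theorem 1). There we also explain a necessary correction to the ordering of eigenvalues in the statement printed in [7], and treat the two main examples. The remaining sections follow [7] and confirm that its complexity bounds are recovered with the same constants. Section 3 recalls the optimal gradient method, which is applied to the maximal eigenvalue in Section 4 and to the spectral radius in Section 5.

**Notation.** Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices. For $X\in\mathcal S_n$ we write $\lambda^{(1)}(X)\ge\dots\ge\lambda^{(n)}(X)$ for the eigenvalues, and
$$s^{(1)}(X)\ge\dots\ge s^{(n)}(X)\ge0$$
for their absolute values, arranged in decreasing order. Thus $s(X)=\lambda(|X|)$, where $|X|=(X^2)^{1/2}$. The norm $\|X\|_{(p)}$ is the $l_p$-norm of $s(X)$. For any square matrix, $\|\cdot\|_\infty$ is the Euclidean operator norm. The symbol $\mathbf 1\{\cdot\}$ equals one if the condition in braces holds, and zero otherwise.

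## 2 Second derivatives of symmetric functions of eigenvalues

We start with a bound for the trace of a product.

**Lemma 1** *For any $A_1,\dots,A_k\in\mathcal S_n$,*
$$|\operatorname{Tr}(A_1\cdots A_k)|\ \le\ \sum_{i=1}^n\ \prod_{j=1}^k s^{(i)}(A_j). \tag{2.1}$$

**Proof:**
For $A\in\mathcal S_n$ and $\tau>0$, define the *layer* $A[\tau]$ by keeping the eigenvectors of $A$ and replacing each eigenvalue $\lambda$ by $\operatorname{sign}(\lambda)\,\mathbf 1\{\tau<|\lambda|\}$. Then
$$A=\int_0^\infty A[\tau]\,d\tau,\qquad \|A[\tau]\|_\infty\le1,\qquad \operatorname{rank}A[\tau]\ge i\iff\tau<s^{(i)}(A).$$
The product $P=A_1[\tau_1]\cdots A_k[\tau_k]$ has at most $\operatorname{rank}P$ nonzero complex eigenvalues, counted with multiplicity. Their moduli are at most $\|P\|_\infty\le1$. Hence
$$|\operatorname{Tr}P|\ \le\ \operatorname{rank}P\ \le\ \min_j\operatorname{rank}A_j[\tau_j]\ =\ \sum_{i=1}^n\prod_{j=1}^k\mathbf 1\{\tau_j<s^{(i)}(A_j)\}.$$
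Integration over $\tau_1,\dots,\tau_k>0$ gives (2.1). □

Let the series $f(\tau)=\sum_{k\ge0}a_k\tau^k$ converge for $|\tau|<R$, where $0<R\le\infty$, and let $a_k\ge0$ for $k\ge2$. For $X\in\mathcal S_n$ with $\|X\|_\infty<R$, put
$$F(X)=\sum_{i=1}^nf(\lambda^{(i)}(X))=\sum_{k=0}^\infty a_k\operatorname{Tr}X^k.$$
Since $|\operatorname{Tr}X^k|\le n\|X\|_\infty^k$, the last series converges locally uniformly in the ball $\|X\|_\infty<R$ of complex matrices. Therefore $F$ is analytic and can be differentiated term by term.

**Theorem 1** *If $X,H\in\mathcal S_n$ and $\|X\|_\infty<R$, then*
$$\langle\nabla^2F(X)H,H\rangle\ \le\ \sum_{i=1}^n f''\big(s^{(i)}(X)\big)\,\big(s^{(i)}(H)\big)^2. \tag{2.2}$$

**Proof:**
By the product rule, the second derivative of $(X+tH)^k$ at $t=0$ is a sum of $k(k-1)$ products. Each consists of $k-2$ factors $X$ and two factors $H$, in some order. Lemma 1 gives the same bound for the trace of each product. Since $a_k\ge0$ for $k\ge2$,
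$$\langle\nabla^2F(X)H,H\rangle\ \le\ \sum_{k=2}^\infty a_k\,k(k-1)\sum_{i=1}^n\big(s^{(i)}(X)\big)^{k-2}\big(s^{(i)}(H)\big)^2,$$
and this is the right-hand side of (2.2). □

This completes the proof of the main result. Equality holds in (2.2) when $X$ and $H$ are diagonal with nonnegative decreasing entries. So no better bound in terms of $s(X)$ and $s(H)$ exists.

**Remark 1 (ordering).** In the discussion paper [7], the right-hand side is printed as $\sum_if''(|\lambda^{(i)}(X)|)(\lambda^{(i)}(H))^2$. This is exactly (2.2) if the eigenvalues of both matrices are numbered by decreasing *absolute* value. With the numbering by signed value declared in [7], it is false. Indeed, take
$$f(\tau)=\tau^4,\qquad X=\operatorname{diag}(1,0),\qquad H=-X.$$
Then $F(X+tH)=(1-t)^4$ has second derivative $12$ at zero, while $\lambda(H)=(0,-1)$ makes the printed sum vanish. The trace inequality invoked at the end of Lemma 1 of [7] requires the numbering by absolute value, so (2.2) is what the argument there establishes. To our recollection, it is also the form adopted in the later book [8].

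**Remark 2 (by-products).** The following two facts are not needed below.

(a) For $l\ge2$, the derivative of $X^k$ along $H_1,\dots,H_l\in\mathcal S_n$ is a sum of $k(k-1)\cdots(k-l+1)$ products. So the same proof gives
$$|D^lF(X)[H_1,\dots,H_l]|\le\sum_{i=1}^nf^{(l)}\big(s^{(i)}(X)\big)\prod_{j=1}^ls^{(i)}(H_j).$$

(b) Layers also give the intermediate bound $\langle\nabla^2F(X)H,H\rangle\le\operatorname{Tr}(f''(|X|)H^2)$, which is implicit in [7]. Take $X$ diagonal, and in $\operatorname{Tr}(X^pHX^qH)$ decompose only the factors $X$. The integrand is $\operatorname{Tr}(UHVH)$, where $U,V$ are diagonal, with entries $0,\pm1$ and nested supports. If, say, $U$ has the smaller support, then
$$\operatorname{Tr}(UHVH)=\sum_{i,j}U^{(i,i)}V^{(j,j)}(H^{(i,j)})^2\le\operatorname{Tr}(|U|H^2)=\operatorname{Tr}(|UV|H^2).$$
The matrix $|UV|$ integrates to $|X|^{p+q}$, and we sum as in Theorem 1.

We turn to the two functions used for smoothing. Each has the form $g(F)$ with $g$ increasing and concave, so its Hessian is bounded above by $g'(F)\nabla^2F$.

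**1. Squared $l_{2p}$-norm of eigenvalues.** For an integer $p\ge1$, let $F_p(X)=\frac12(\operatorname{Tr}X^{2p})^{1/p}$. For $X\ne0$, Theorem 1 with $f(\tau)=\tau^{2p}$ and Hölder's inequality give
$$\langle\nabla^2F_p(X)H,H\rangle\le\frac{2p-1}{\|X\|_{(2p)}^{2p-2}}\sum_{i=1}^n\big(s^{(i)}(X)\big)^{2p-2}\big(s^{(i)}(H)\big)^2\le(2p-1)\|H\|_{(2p)}^2. \tag{2.3}$$

**2. Entropy smoothing.** Let $E(X)=\ln\operatorname{Tr}e^X$. Adding $\tau I_n$ to $X$ adds the constant $\tau$ to $E$, so in estimating the Hessian we may assume $X\succeq0$. Then $s(X)=\lambda(X)$, and Theorem 1 with $f(\tau)=e^\tau$ gives
$$\langle\nabla^2E(X)H,H\rangle\le\frac1{\operatorname{Tr}e^X}\sum_{i=1}^ne^{\lambda^{(i)}(X)}\big(s^{(i)}(H)\big)^2\le\|H\|_\infty^2. \tag{2.4}$$

Both functions are convex. Indeed, for convex $f$, Jensen's inequality shows that $F(X)$ is the maximum of $\sum_if((U^TXU)^{(i,i)})$ over orthogonal $U$. Hence $F_p$ and $E$ are the maxima over $U$ of the convex functions $\frac12\|x\|_{(2p)}^2$ and $\ln\sum_ie^{x^{(i)}}$, evaluated at the diagonal $x$ of $U^TXU$.

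## 3 Optimal gradient method

Fix a norm $\|\cdot\|$ on $R^m$ and a nonempty closed convex set $Q$. Let $\psi$ be convex on $Q$, with gradient $L$-Lipschitz on $Q$ from this norm to its dual. For a function twice continuously differentiable near $Q$, it suffices that
$$0\le\langle\nabla^2\psi(y)h,h\rangle\le L\|h\|^2,\qquad y\in Q,\ h\in R^m. \tag{3.1}$$
Indeed, the Cauchy–Schwarz inequality then gives $|\langle\nabla^2\psi(y)h,h'\rangle|\le L\|h\|\|h'\|$, which can be integrated along segments of $Q$.

Let the *prox-function* $d$ be continuous and strongly convex on $Q$ with parameter $\sigma>0$, and let it attain its minimal value $0$ at $x_0$. For $k\ge0$, the method of [6] computes
$$\begin{aligned}
y_k&\in\arg\min_{y\in Q}\Big\{\langle\nabla\psi(x_k),y\rangle+\tfrac L2\|y-x_k\|^2\Big\},\\
z_k&=\arg\min_{y\in Q}\Big\{\tfrac L\sigma d(y)+\sum_{i=0}^k\tfrac{i+1}2\langle\nabla\psi(x_i),y\rangle\Big\},\\
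x_{k+1}&=\tfrac2{k+3}z_k+\tfrac{k+1}{k+3}y_k.
\end{aligned} \tag{3.2}$$

**Theorem 2** (see [6]). *If $y^*$ minimizes $\psi$ on $Q$, then for all $k\ge0$,*
$$\psi(y_k)-\psi(y^*)\le\frac{4L\,d(y^*)}{\sigma(k+1)(k+2)}. \tag{3.3}$$

This result is used only in the two applications below.

## 4 Minimizing the maximal eigenvalue

Let $n\ge2$ and $C\in\mathcal S_n$, and let $A:R^m\to\mathcal S_n$ be a nonzero linear map, with $\|A\|=\max_{\|h\|=1}\|A(h)\|_\infty$. We wish to minimize $\phi(y)=\lambda^{(1)}(C+A(y))$ on $Q$ with absolute accuracy $\epsilon>0$. Put
$$\mu=\frac\epsilon{2\ln n},\qquad\psi(y)=\mu E\big(\tfrac1\mu(C+A(y))\big).$$
Then $\phi\le\psi\le\phi+\frac\epsilon2$, and by (2.4) condition (3.1) holds with $L=\|A\|^2/\mu$. As in [7], assume that $\psi$ has a minimizer $y^*$ on $Q$. By (3.3), we have $\psi(y_k)-\psi(y^*)\le\frac\epsilon2$ as soon as
$$k+1\ \ge\ \frac{4\|A\|}\epsilon\sqrt{\frac{\ln n}\sigma\,d(y^*)}. \tag{4.1}$$
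For such $k$ we get $\phi(y_k)-\inf_Q\phi\le\epsilon$.

## 5 Minimizing the spectral radius

Now let $A$ be injective, $0\notin Q$, and $r=\max_y\operatorname{rank}A(y)$. We wish to minimize the spectral radius $\phi(y)=\|A(y)\|_\infty$ on $Q$ with relative accuracy $\delta>0$. Denote its minimum by $\phi_*$.

We use the Euclidean norm $\|h\|=\|A(h)\|_{(2)}$. Let $x_0$ be the point of $Q$ of least norm, and let $d(y)=\frac12\|y-x_0\|^2$, so that $\sigma=1$. If $r=1$, then $\phi(y)=\|y\|$ and $x_0$ is optimal. For $r\ge2$, put
$$q=\tfrac{1+\delta}\delta\ln r>\tfrac12,\qquad p=\lceil q\rceil,\qquad\psi(y)=F_p(A(y)).$$
Since $r^{1/p}\le e^{\delta/(1+\delta)}\le1+\delta$, we have
$$\phi^2\le2\psi\le(1+\delta)\phi^2. \tag{5.1}$$
The matrix $A(y)$ does not vanish on $Q$, and $\|A(h)\|_{(2p)}\le\|h\|$. So (2.3) gives (3.1) with $L=2p-1\le4q$. Further, since $x_0$ is the projection of the origin onto $Q$, every $y\in Q$ satisfies
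$$d(y)\le\tfrac12\|y\|^2\le\tfrac r2\phi^2(y)\le r\psi(y).$$
In particular, $\psi$ has a minimizer $y^*$ on $Q$, and (3.3) yields
$$\psi(y_k)-\psi(y^*)\le\frac{16qr}{(k+1)(k+2)}\,\psi(y^*).$$
The right-hand side is at most $\delta\psi(y^*)$ as soon as
$$k+1\ \ge\ \frac4\delta\sqrt{(1+\delta)\,r\ln r}. \tag{5.2}$$
For such $k$, (5.1) gives $\phi^2(y_k)\le2(1+\delta)\psi(y^*)\le(1+\delta)^2\phi_*^2$. Thus $\phi(y_k)\le(1+\delta)\phi_*$.

## References

[1] E. Carlen and E. H. Lieb. Some matrix rearrangement inequalities. arXiv:math/0402239, 2004.

[2] K. Fan. Maximum properties and inequalities for the eigenvalues of completely continuous operators. *Proc. Nat. Acad. Sci. USA* 37 (1951), 760–766.

[3] A. Juditsky and A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.

[4] R. Kumar and R. Meka. A non-commutative binomial theorem, extensions, and applications. arXiv:2611.33774, 2026.

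[5] J. von Neumann. Some matrix-inequalities and metrization of matric-space. *Tomsk Univ. Rev.* 1 (1937), 286–300.

[6] Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming* 103 (2005), 127–152.

[7] Yu. Nesterov. Smoothing technique and its applications in semidefinite optimization. CORE DP 2004/73. Journal version: *Mathematical Programming* 110 (2007), 245–259. Our references are to the discussion paper.

[8] Yu. Nesterov. *Lectures on Convex Optimization*, 2nd edition. Springer, 2018.

[9] N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$ ($1\le p<\infty$). *Studia Math.* 50 (1974), 163–182.
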